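# A Sharp Computational Threshold for Maximum Entropy Modeling and Optimization of Interaction Processes with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum causal entropy principle models one party of an interaction from feature moments, and the same backward recursion gives the entropy-regularized optimal policy of the other party. When features link actions that are far apart in time, this recursion has exponentially many states. We find a sharp threshold for avoiding that cost. For interactions built from summable terms, each involving a bounded number of actions at arbitrary time lags, we define a *memory strength* $\alpha$. It accounts for direct dependence and for feedback through the other party. For every fixed $\alpha<1$, the model and the optimal policy can be computed to accuracy $\varepsilon$ in randomized time polynomial in the horizon $T$ and $1/\varepsilon$. For every fixed $\alpha>1$, approximating the optimal value of either problem is PSPACE-hard, even within $T^{0.99}$ and even for binary actions and pairwise features. Under an explicit weak-coupling condition, we also show that any number of alternations between estimation and optimization can be carried out at polynomial cost.

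## 1 Introduction

A machine that tutors or advises a person needs a model of how the person responds and a policy that exploits the model. Zheng and de Veciana [1] proposed to obtain both from the maximum causal entropy principle [2]. Their AREA algorithm alternately fits a human model to observed moments and optimizes an entropy-regularized reward against it. Their main motivation is that human behavior is not Markov. Yet their polynomial-time guarantee covers only sums of single-round features and indicators of individual complete interactions. This excludes even the correlation between two responses at different times.

We ask how much memory the framework can accommodate in polynomial time. There are three difficulties.

*Memory without a small state.* If each action is weakly tied to every earlier one, as under power-law forgetting, then dynamic programming must keep the whole history. Truncating the memory to reach accuracy $\varepsilon$ leaves a number of states exponential in a power of $1/\varepsilon$.

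*Causality.* A static maximum entropy model is a Gibbs distribution, which is known up to one normalizing constant. A causal model has a separate normalizer for every history, defined by alternating expectations and soft maxima over the future. There is no explicit weight on which to run a Markov chain, and no polynomial partition function whose zeros could be studied.

*Feedback.* An action also matters through the reactions it provokes. Inside the AREA loop, those reactions are themselves defined by an exponentially large recursion.

*Contributions.* We introduce a memory strength $\alpha$ and prove that the complexity of both estimation and optimization changes at $\alpha=1$. Below it there are fully polynomial randomized algorithms, with no restriction on time lags or on how many other actions an action is tied to (Theorems 2 and 3). Above it, even very coarse approximation is PSPACE-hard (Theorem 4). The main new ingredient is a pair of inequalities that control mixed differences of all orders through one step of the recursion. They show that the optimal value is analytic, uniformly in the horizon, all the way to the threshold (Theorem 1). They also make the whole AREA loop tractable at weak coupling (Theorem 5). The proofs are in the appendices.

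## 2 Problem Formulation

We use the model of [1]. In rounds $t=1,\dots,T$ the machine takes an action $m_t$ and the human then responds with $h_t$. Both action sets have at most $q$ elements. A machine policy $Q$ and a human model $P$ give the distribution of each action conditional on everything before it, and together they define a joint law $PQ$. The causally conditioned entropy of the human is
$$\mathbb H_{PQ}(H^T\|M^T)=-\sum_t E_{PQ}\log P(H_t\mid H^{t-1},M^t),$$
and that of the machine is defined in the same way.

### 2.1 Human model estimation

**Definition 1 (Estimation problem).** Given $Q$, features $\mathbf f=(f^j)$ of the interaction and moments $\mathbf c=(c_j)$, find the model $\hat P$ maximizing $\mathbb H_{PQ}(H^T\|M^T)$ subject to one constraint per feature, either $E_{PQ}f^j=c_j$ or $E_{PQ}f^j\ge c_j$.

### 2.2 Machine optimization

**Definition 2 (Optimization problem).** Given $P$, a reward $r$ and $\gamma>0$, find the policy $Q$ maximizing $\mathbb H_{PQ}(M^T\|H^T)+\gamma E_{PQ}\,r$.

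### 2.3 Closing the loop

AREA starts from a default policy, which we take to be uniform. It measures the moments under the current policy, solves the estimation problem, solves the optimization problem against the fitted model, and repeats.

## 3 Related Work

*Maximum causal entropy and regularized planning:* The recursion and the duality that we use are due to Ziebart, Bagnell and Dey [2]. For general state spaces, Grill et al. [3] obtain a cost polynomial in $1/\varepsilon$ at a fixed discount factor. Correlation decay has been used for static decision networks [4] and for entropy-regularized networked decision processes [5]. The latter work is the closest in spirit to our positive results. Its cost scales with the joint state-action space of a neighborhood of radius $\mathrm{poly}(1/\varepsilon)$, so it is not a fully polynomial scheme. Unregularized games against nature are PSPACE-hard [6], also to approximate [7]. This implies hardness when the entropy term is negligible, but does not locate a threshold.

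*Thresholds for static models:* Without feedback, $\alpha<1$ is the classical interaction-norm form of Dobrushin's condition [8], whose constant is optimal for uniqueness of Gibbs measures [9]. Sharp transitions from polynomial time to NP-hardness are known for several Gibbs distributions [10, 11, 12]. Our reduction borrows from Galanis, Kalavasis and Kandiros [12] the use of a ferromagnetic clique as a bit. We know of no earlier counterpart of these results for maximum causal entropy.

*Series expansions:* We use Barvinok's interpolation method [13] and the restriction of Taylor coefficients to connected structures, as in [14]. Importance sampling of such structures along random trees was developed for quantum systems in [15, 16], and the correction by a spanning-tree count appears in [16]. Our majorants are in the spirit of Brydges and Kennedy [17]. These works expand a single partition function or quantum evolution. What we add is an analyticity theorem and a tree bound for the alternating recursion.

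## 4 Solution to the Two Problems

### 4.1 A common recursion

Write the interaction as $x=(x_1,\dots,x_n)=(m_1,h_1,\dots,m_T,h_T)$, where $n=2T$, and let $x^i=(x_1,\dots,x_i)$. A *system* consists of a set $D$ of *free* positions, a *score* $R(x)$, and a kernel $K_i(x_i\mid x^{i-1})$ for each $i\notin D$. Put $V_n=R$ and
$$
V_{i-1}(x^{i-1})=\begin{cases}\log\sum_{x_i}e^{V_i(x^i)}, & i\in D,\\[2pt] \sum_{x_i}K_i(x_i\mid x^{i-1})\,V_i(x^i), & i\notin D.\end{cases}\tag{1}
$$
Let $V=V_0$, and let $\pi_i=e^{V_i-V_{i-1}}$ for $i\in D$. Taking expectations in $R-V=\sum_i(V_i-V_{i-1})$ shows that every policy $\pi'$ for the free positions satisfies
$$V-E_{\pi'K}\Big[R-\sum_{i\in D}\log\pi'_i\Big]=\mathrm{KL}(\pi'K\,\|\,\pi K).\tag{2}$$
So $\pi$ maximizes expected score plus causal entropy, and $V$ is the maximum.

For the optimization problem, the machine's positions are free, $K=P$ and $R=\gamma r$. For the estimation problem, the human's positions are free, $K=Q$ and $R=\lambda\cdot\mathbf f$, and we write $P_\lambda$ for $\pi$. The multiplier minimizes the convex dual function $\Phi(\lambda)=V-\lambda\cdot\mathbf c$, with $\lambda_j\ge0$ for inequality constraints. Its gradient is $E_{P_\lambda Q}\mathbf f-\mathbf c$ [2].

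### 4.2 Memory strength

Systems are presented as lists of *terms*. A term $a$ is a rational table on a nonempty set $S_a$ of at most $d$ positions, called its *scope*. These positions may be arbitrarily far apart.

- The score is a sum of score terms $\varphi_a$, with weights $w_a=\max|\varphi_a|$.
- Each $K_i$ is the uniform distribution plus a sum of kernel terms $\kappa_a$ with $\max S_a=i$ and $\sum_{x_i}\kappa_a=0$. Their weights are $w_a=\max\sum_{x_i}|\kappa_a|$.

The *load* of a list is $\max_j\sum_{a:\,j\in S_a}w_a$.

For a function $f$ and a set $A$ of positions, fix a history and choose two actions $x_j^{+},x_j^{-}$ at each $j\in A$. For $\sigma\in\{\pm1\}^A$, let $x[\sigma]$ be the history with the corresponding actions substituted. Define
$$\|f\|_A=\max\Big|\,2^{-|A|}\sum_\sigma\Big(\prod_{j\in A}\sigma_j\Big)f(x[\sigma])\Big|,$$
where the maximum is over all these choices. For example, $\|Jx_jx_k\|_{\{j,k\}}=|J|$ for $\pm1$ actions. A kernel $K_i$ is treated as a vector-valued function of $x^{i-1}$, with the $\ell_1$ norm in place of the absolute value.

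**Definition 3 (Memory strength).** Let $B_{ij}=\|K_i\|_{\{j\}}$ for $i\notin D$ and $j<i$, and let $B_{ij}=0$ otherwise. Put $C_{jj}=0$ and
$$L=(I-B)^{-1},\qquad v_j=\sum_iL_{ij}\|R\|_{\{i\}},\qquad C_{jk}=\|R\|_{\{j,k\}}+\sum_{i\notin D}v_i\|K_i\|_{\{j,k\}}\quad(j\ne k).$$
The *memory strength* of the system is
$$\alpha=\max_{s\in D}\ \sum_{t\in D\setminus\{s\}}(L^{\mathsf T}CL)_{st}.$$

Here $L_{ij}$ bounds the effect of action $j$ on action $i$ through chains of reactions, and $v_j$ bounds the effect of action $j$ on the score. Thus $\alpha$ bounds how strongly one free action is coupled to all the other free actions.

**Definition 4.** The class $\mathcal C(q,d,\Lambda,\alpha_0)$ consists of the systems with load at most $\Lambda$, all row and column sums of $L$ at most $\Lambda$, and $\alpha\le\alpha_0$.

*Remark:* The constant $\Lambda$ may be arbitrarily large. For example, take $\pm1$ actions, a uniform machine, a free human and
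$$R=\sum_{s<t}\frac{J\,h_sh_t}{(t-s)^b}+\sum_{s\le t}\frac{J'\,m_sh_t}{(1+t-s)^b},\qquad b>1.$$
Then $\alpha\le2|J|\zeta(b)$, whatever the value of $J'$. In the optimization problem $\alpha$ is proportional to $\gamma$, and it vanishes for a reward $\sum_t r_t(h_t,m_t)$ and a memoryless human $P(h_t\mid m_t)$.

Let $V(\beta)$ be the value after every score term and kernel term is multiplied by $\beta$. The next result says that no phase transition separates a system with $\alpha<1$ from the trivial system at $\beta=0$.

**Theorem 1.** *For $\alpha_0<1$ there is $\delta=\delta(d,\Lambda,\alpha_0)>0$ with the following property. For every system in $\mathcal C(q,d,\Lambda,\alpha_0)$, the function $V(\beta)$ extends holomorphically to the open $\delta$-neighborhood of $[0,1]$ in $\mathbb C$, and $|V|\le(1+\Lambda+\log q)\,n$ there.*

The proof is in Appendix A.

## 5 Complexity of Estimation and Optimization

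We consider three tasks.

1. *Evaluation:* given any history $x^i$, possibly empty, compute $V_i(x^i)$ within $\varepsilon$.
2. *Sampling:* given $i\in D$ and $x^{i-1}$, draw an action from a law within total variation distance $\varepsilon$ of $\pi_i(\cdot\mid x^{i-1})$.
3. *Moments:* given a circuit computing a feature $f$ with $|f|\le1$, compute $E_{\pi K}f$ within $\varepsilon$.

The third task is the dual update whose cost is analyzed in [1]. "Polynomial time" means randomized time polynomial in the input length, $n$ and $1/\varepsilon$. Estimates must be correct with probability $2/3$, which can be amplified by taking medians. Membership in a class $\mathcal C$ is a promise on the input.

### 5.1 Below the threshold

**Theorem 2.** *Fix $q,d,\Lambda$ and $\alpha_0<1$. On $\mathcal C(q,d,\Lambda,\alpha_0)$, all three tasks can be solved in polynomial time. Moreover, a policy whose expected score plus causal entropy is within $\varepsilon$ of the optimum can be executed in polynomial time.*

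This solves the optimization problem. For estimation we must also find the multiplier.

**Theorem 3.** *Fix $q,d,\Lambda$ and $\alpha_0<1$. Consider an estimation problem with features given as lists of terms and normalized so that $|f^j|,|c_j|\le1$. Suppose we are given a box $\mathcal B$ of admissible multipliers that contains a minimizer of $\Phi$, and that every $\lambda\in\mathcal B$ gives a system in $\mathcal C(q,d,\Lambda,\alpha_0)$. Then one can find $\lambda\in\mathcal B$ with*
$$\mathrm{KL}(\hat PQ\,\|\,P_\lambda Q)\le\varepsilon$$
*in time polynomial in the input length, $n$, $1/\varepsilon$ and the diameter of $\mathcal B$.*

The proofs are in Appendices B and C.

*Remark:* The path-based features of [1] can be added to the score, with arbitrary coefficients, and the three tasks remain polynomial. At a history that has left all their paths, Theorem 2 applies directly. On the polynomially many prefixes of those paths one runs (1), which does not amplify uniform errors.

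### 5.2 Above the threshold

**Theorem 4.** *Fix $\alpha_0>1$ and $\nu>0$.*

*(a) It is PSPACE-hard to approximate $V$ within $T^{1-\nu}$ on $\mathcal C(2,2,5,\alpha_0)$, even when one party is free and the other acts uniformly at random. Either party may be the free one.*

*(b) None of the three tasks can be solved in polynomial time on these systems unless $\mathrm{BPP}=\mathrm{PSPACE}$.*

*(c) It is PSPACE-hard to approximate the optimal entropy in the estimation problem within $T^{1-\nu}$. This holds for a uniform machine and a single inequality constraint whose optimal multiplier gives a system in $\mathcal C(2,2,5,\alpha_0)$.*

*(d) It is PSPACE-hard to approximate the value of the optimization problem within $T^{1-\nu}$ on $\mathcal C(2,3,5,\alpha_0)$, even when the reward is the sum of the $\pm1$ responses $h_t$ over a given set of rounds.*

The proof is in Appendix D.

*Remark:* Depth-first evaluation of (1) uses polynomial space, so PSPACE is the exact complexity. A static partition function is a single exponential sum and can be approximated with a #P oracle. Our reduction reaches PSPACE because the free party must act before seeing later randomness. In part (d) the reward has no memory, and all of $\alpha$ comes from the human's reactions.

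## 6 Complexity of AREA Iterations

After its first step, AREA works with kernels that are outputs of (1), rather than short lists of terms. Calling Theorem 2 recursively would not be justified, and it would make the exponent grow with the number of steps. At weak coupling both problems can be avoided.

Let $R^{(1)},\dots,R^{(\ell)}$ be the scores of successive steps. They are alternately $\lambda\cdot\mathbf f$, with the multiplier fitted at that step, and $\gamma r$. Step 1 uses uniform kernels. Each later step uses as its kernels the policy $\pi$ of the preceding step. Write $R^{(l)}=\sum_a\varphi^{(l)}_a$ over a common list of scopes of size at most $d$, and define the *joint load* using the weights $w_a=\max_l\max|\varphi_a^{(l)}|$.

**Theorem 5.** *Fix $q$ and $d$. If the joint load is at most $2^{-d-5}$, the three tasks for step $\ell$ can be solved in polynomial time, with an exponent independent of $\ell$. If this load bound holds for all multipliers in a box $\mathcal B$, then the conclusion of Theorem 3 holds at every estimation step whose dual function has a minimizer in $\mathcal B$.*

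The proof is in Appendix E. The theorem concerns the cost of the iterations and makes no claim about their convergence.

## 7 Conclusions

Maximum causal entropy remains tractable under memory of unlimited range, provided that its total strength is below one. No larger constant is possible unless $\mathrm{BPP}=\mathrm{PSPACE}$. The same threshold governs the estimation of the human and the optimization of the machine.

The threshold is sharp in the worst case, and particular systems above it can still be easy. Our polynomial has a large exponent, of order $\exp(O((1-\alpha_0)^{-2}))$. We leave open a practical running time, the case $\alpha_0=1$, and the exact threshold when each action is tied to a fixed number of others.

## A Proof of Theorem 1

Let the score and the kernels depend analytically on a real parameter $z$. We require each kernel to sum to one for all $z$ and to be nonnegative at $z=0$. Recursion (1) makes sense for such signed kernels and preserves real analyticity. The quantities $B,L,v,C$ refer to $z=0$.

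For a function or kernel $f$, let $f^{[k]}$ be its $k$th Taylor coefficient in $z$. Its *majorant* is the formal series
$$\langle f\rangle(y,z)=\sum_{(A,k)\ne(\emptyset,0)}\|f^{[k]}\|_A\;y^Az^k,\qquad y^A=\prod_{j\in A}y_j .$$
We write $F\ll G$ if each coefficient of $F$ is at most the corresponding coefficient of $G$ in absolute value. Decompose
$$\langle V_t\rangle=G_t+y_t\,(b_t+U_t),$$
where $b_t=\|V_t^{[0]}\|_{\{t\}}$, and $G_t,U_t$ are series in $y_1,\dots,y_{t-1},z$ without constant terms. Finally, let
$$\psi(u)=\frac{u^2}{2}+\sum_{k\ge3}2^{k-1}u^k .$$
The threshold value one comes from $\psi'(u)=u+O(u^2)$.

**Lemma 1.** *If $t\in D$, then $\langle V_{t-1}\rangle\ll G_t+\psi(U_t)$ and $\langle\pi_t\rangle\ll\psi'(U_t)$. If $t\notin D$, then $\langle V_{t-1}\rangle\ll G_t+\langle K_t\rangle(b_t+U_t)$.*

**Proof:** Fix $A\subseteq\{1,\dots,t-1\}$ and the choices in the definition of $\|\cdot\|_A$. For an action $\xi$ at position $t$ and $s\in[-1,1]^A$, interpolate:
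$$F(s,z,\xi)=\sum_\sigma\prod_{j\in A}\frac{1+\sigma_js_j}{2}\;V_t(x[\sigma],\xi;z).$$
For a smooth function on the cube, the normalized alternating sum over the vertices equals the average over the cube of the mixed derivative in all coordinates. It therefore suffices to fix $s$, apply step $t$ of (1) to $F(s+y,z,\cdot)$, and bound the coefficient of $y^Az^k$ uniformly in $s$.

Write $F(s+y,z,\xi)=F(s,0,\xi)+X(\xi)$. The coefficient of $y^{A'}z^{k'}$ in $X(\xi)$ is a convex combination of normalized $A'$-differences of $V_t^{[k']}$, with weights independent of $\xi$. Its absolute value is at most $\|V_t^{[k']}\|_{A'}$, which is the corresponding coefficient of $G_t$. Half its oscillation in $\xi$ is at most $\|V_t^{[k']}\|_{A'\cup\{t\}}$, which is the corresponding coefficient of $U_t$.

Suppose $t\in D$. Let $\mathrm{cum}_k$ denote the joint cumulant of order $k$ under the law proportional to $e^{F(s,0,\xi)}$. Then
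$$\log\sum_\xi e^{F(s+y,z,\xi)}=\text{constant}+\sum_{k\ge1}\frac{\mathrm{cum}_k(X,\dots,X)}{k!}.$$
The term $k=1$ is a mean, so it is $\ll G_t$. For $k\ge2$, the cumulant is multilinear and is unchanged when constants are added to its arguments. For arguments with values in $[-1,1]$, its absolute value is at most $1$ if $k=2$. For general $k$, the moment formula bounds it by $\sum_{\mathcal P}(|\mathcal P|-1)!$, summed over partitions of $k$ elements. This is at most the number of ordered partitions, hence at most $2^{k-1}k!$. So the sum of the terms with $k\ge2$ is $\ll\psi(U_t)$.

For a test function $g(\xi)$ with $|g|\le1$, the mean of $g$ under the law proportional to $e^{F(s+y,z,\xi)}$ is $\sum_{k\ge0}\mathrm{cum}_{k+1}(g,X,\dots,X)/k!$. Its nonconstant part is $\ll\psi'(U_t)$. Maximizing over $g$ gives the bound on $\langle\pi_t\rangle$.

Suppose $t\notin D$. Interpolate the kernel in the same way and expand it at $(s,0)$ as $p+Y$. Here $p$ is a probability vector. The coefficients of $Y$ are zero-sum vectors whose $\ell_1$ norms are bounded by the coefficients of $\langle K_t\rangle$. The nonconstant part of the expectation is
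$$\sum_\xi p(\xi)X(\xi)+\sum_\xi Y(\xi)\big(F(s,0,\xi)+X(\xi)\big).$$
The first sum is $\ll G_t$. Pairing a zero-sum vector with a function gives at most its $\ell_1$ norm times half the oscillation of the function. So the second sum is $\ll\langle K_t\rangle(b_t+U_t)$. $\square$

We now evaluate these series at nonnegative points $(y,z)$, with values in $[0,\infty]$ and $0\cdot\infty=0$. Write $u_t=U_t(y,z)$. Call position $t$ *covered* at $(y,z)$ if
$$y_t\ge\psi'(u_t)\quad(t\in D),\qquad\text{or}\qquad y_t\ge\langle K_t\rangle(y,z)\quad(t\notin D).$$
Let $\partial_j=\partial/\partial y_j$, and let $\partial_j^\circ F$ be $\partial_jF$ with its constant term removed.

**Lemma 2.** *We have $b_t\le v_t$ for all $t$. If all positions after $j$ are covered at $(y,z)$, then at that point*
$$u_j+\sum_{t\in D,\ t>j}\big(y_t-\psi'(u_t)\big)\partial_jU_t\ \le\ \partial_j^\circ\langle R\rangle+\sum_{t\notin D,\ t>j}\Big(v_t\,\partial_j^\circ\langle K_t\rangle+u_t\,\partial_j\langle K_t\rangle\Big).\tag{3}$$
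*If all positions are covered, then*
$$\sum_{k\ge1}|V^{[k]}|\,z^k\le\langle R\rangle(y,z).\tag{4}$$

**Proof:** By Lemma 1, the coefficient of the monomial $y_j$ does not increase at a free step $t>j$. At any other step $t>j$ it increases by at most $b_tB_{tj}$. Hence $b_j\le\|R^{[0]}\|_{\{j\}}+\sum_tB_{tj}b_t$. The vector $v$ satisfies this with equality, so $b\le v$ by backward induction.

For $j<t$ we have $\partial_j^\circ\langle V_t\rangle=\partial_j^\circ G_t+y_t\partial_jU_t$. Apply $\partial_j^\circ$ to Lemma 1 and use that $t$ is covered. This gives
$$\partial_j^\circ\langle V_{t-1}\rangle+(y_t-\psi'(u_t))\,\partial_jU_t\le\partial_j^\circ\langle V_t\rangle\qquad(t\in D),$$
$$\partial_j^\circ\langle V_{t-1}\rangle\le\partial_j^\circ\langle V_t\rangle+b_t\,\partial_j^\circ\langle K_t\rangle+u_t\,\partial_j\langle K_t\rangle\qquad(t\notin D).$$
Chaining these for $t=j+1,\dots,n$ proves (3), because $\partial_j^\circ\langle V_j\rangle=U_j$.

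Finally, $\psi(u)\le u\psi'(u)$. So Lemma 1 gives $\langle V_{t-1}\rangle(y,z)\le\langle V_t\rangle(y,z)$ whenever $t$ is covered, and (4) follows. $\square$

**Lemma 3.** *For $\alpha_0<1$ there is $\delta=\delta(d,\Lambda,\alpha_0)>0$ with the following property. Take a system in $\mathcal C(q,d,\Lambda,\alpha_0)$ and add to it $z$ times any list of terms of load at most $\Lambda$. Then $\sum_{k\ge1}|V^{[k]}|\delta^k\le n$.*

**Proof:** Implied constants depend only on $d$ and $\Lambda$. We have $\|v\|_\infty\le\Lambda^2$, and the row sums of $C$ are $O(1)$. Let $\eta>0$ be small and set $z=\eta^2$. A term contributes at most its weight to $\|\cdot\|_A$, and only for the at most $2^d$ subsets $A$ of its scope. Hence, whenever $\|y\|_\infty\le\Lambda\eta$,
$$\langle K_i\rangle\le(By)_i+c_1\eta^2,\qquad\sum_i\partial_j^\circ\langle K_i\rangle=O(\eta),\qquad\partial_j^\circ\langle R\rangle+\sum_iv_i\,\partial_j^\circ\langle K_i\rangle=(Cy)_j+O(\eta^2),\tag{5}$$
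where $c_1=O(1)$.

For $S\subseteq D$ define
$$y(S)=L\big(\eta\mathbf 1_S+c_1\eta^2\mathbf 1_{D^c}\big).$$
If $c_1\eta\le1$, then $\|y(S)\|_\infty\le\Lambda\eta$. The rows of $B$ indexed by $D$ vanish, so $y(S)_t=\eta\mathbf 1_{\{t\in S\}}$ for $t\in D$. For $i\notin D$ we have $y(S)_i=(By(S))_i+c_1\eta^2$, so $i$ is covered by (5).

We show by backward induction that every $s\in D$ is covered at $y(D)$. Assume this for the free positions after $s$, and work at $y=y(D\setminus\{s\})\le y(D)$. Those positions remain covered, since $y_t=\eta$ is unchanged and $U_t$ is monotone. By (3) and (5), for all $j\ge s$,
$$u_j\le(Cy)_j+(B^{\mathsf T}u)_j+O(\eta^2)+O(\eta)\max_{t>j}u_t .$$
The right side involves only $u_t$ with $t>j$, so all these $u_j$ are finite. Put $\bar u=\max_{j\ge s}u_j$. Solving the triangular inequalities gives
$$u_j\le(L^{\mathsf T}Cy)_j+O(\eta^2+\eta\bar u)\qquad(j\ge s).$$
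For small $\eta$ this first yields $\bar u=O(\eta)$, and then
$$u_s\le\eta\sum_{t\in D\setminus\{s\}}(L^{\mathsf T}CL)_{st}+O(\eta^2)\le\alpha_0\eta+O(\eta^2).$$
Thus $\psi'(u_s)\le\eta$ if $\eta$ is a small enough constant multiple of $1-\alpha_0$.

The series $U_s$ involves only coordinates before $s$. On those, $y$ and $y(D)$ agree because $L$ is lower triangular. So $s$ is covered at $y(D)$, which completes the induction. Now (4) gives $\sum_{k\ge1}|V^{[k]}|\eta^{2k}\le\langle R\rangle(y(D),\eta^2)=O(n\eta)\le n$. Take $\delta=\eta^2$. $\square$

To prove Theorem 1, note that scaling all terms by $\beta\in[0,1]$ keeps the system in its class. Indeed, the kernels are mixed with the uniform law, and $B,L,v,C$ can only decrease. Apply Lemma 3 to the scaled system, using the original list as the perturbation. The Taylor series of $V$ at $\beta$ then converges on the disc of radius $\delta$ and stays within $n$ of $V(\beta)$.

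Since $V$ is real analytic on $\mathbb R$, each series agrees with $V$ on the real diameter of its disc. Overlapping discs share a real interval, so the series define one holomorphic function. Finally, $|V(\beta)|\le(\Lambda+\log q)n$ on $[0,1]$. $\square$

## B Proof of Theorem 2

We first estimate $V=V(1)$. Constants may depend on $q,d,\Lambda,\alpha_0$. Terms of weight zero are discarded.

### B.1 Reduction to Taylor coefficients

We follow [13]. Put $\vartheta=\delta/2$ and
$$\chi(w)=-\vartheta\log\big(1-(1-e^{-1/\vartheta})w\big),\qquad\rho=\frac{1-e^{-1-1/\vartheta}}{1-e^{-1/\vartheta}}>1 .$$
Then $\chi(0)=0$, $\chi(1)=1$, and $\chi$ has nonnegative Taylor coefficients. For $|w|\le\rho$ we have $-\vartheta\le\operatorname{Re}\chi\le1+\vartheta$ and $|\operatorname{Im}\chi|\le\pi\vartheta/2$, so $\chi(w)$ is at distance less than $\delta$ from $[0,1]$.

By Theorem 1 and Cauchy's estimate, truncating the series of $V\circ\chi$ at degree $k_0$ changes its value at $1$ by $O(n\rho^{-k_0})$. Hence, for some $k_0=O(\log(n/\varepsilon))$,
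$$\Big|V(1)-V(0)-\sum_{k=1}^{k_0}\omega_kV^{[k]}\Big|\le\frac\varepsilon2 .$$
Here $V^{[k]}$ is the coefficient at $\beta=0$, and $\omega_k\in[0,1]$ is the sum of the coefficients of $\chi^k$ up to degree $k_0$. The value $V(0)$ is the entropy of the uniform policy. So it suffices to estimate each $V^{[k]}$ within $\varepsilon/(4k_0)$, in time $2^{O(k)}$ times a polynomial.

### B.2 A tree bound

Give each term its own multiplier. For a tuple $\mathbf a=(a_1,\dots,a_k)$ of terms, with repetitions allowed, let $\partial_{\mathbf a}V$ be the mixed derivative of the value in their multipliers at the origin. Then
$$V^{[k]}=\frac1{k!}\sum_{\mathbf a}\partial_{\mathbf a}V .$$
Let $\Gamma(\mathbf a)$ be the simple graph on $\{1,\dots,k\}$ joining $i$ and $j$ when $S_{a_i}\cap S_{a_j}\ne\emptyset$. Let $\tau(\mathbf a)$ be its number of spanning trees. Let $\delta_0=\delta(d,1,0)$ be the constant of Lemma 3 for the system with zero score and uniform kernels.

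**Lemma 4.** *For $k\ge2$,*
$$|\partial_{\mathbf a}V|\le n\,(16/\delta_0)^k\,\tau(\mathbf a)\prod_jw_{a_j}.$$
*For all $k\ge1$, $\partial_{\mathbf a}V$ can be computed exactly in time $2^{O(k)}$ times a polynomial in the input length.*

**Proof:** Set the multipliers of all other terms to zero.

*Disconnected tuples.* If $\Gamma(\mathbf a)$ is disconnected, the terms form two groups on disjoint sets of positions. By induction on (1), every $V_i$ is a sum of two functions, each involving the actions and multipliers of only one group. Hence $\partial_{\mathbf a}V=0$.

*Polarization.* Let $e_j$ be one plus the degree of $j$. For $\sigma\in\{\pm1\}^k$, let $V_\sigma(z)$ be the value of the list whose $j$th entry is term $a_j$ multiplied by $z\sigma_j/(w_{a_j}e_j)$. At $z=1$ this list has load at most one: if a position lies in $l$ of the scopes, each of them has $e_j\ge l$. So Lemma 3 gives $|V_\sigma^{[k]}|\le n\delta_0^{-k}$. The polarization identity reads
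$$\partial_{\mathbf a}V=\Big(\prod_jw_{a_j}e_j\Big)\,2^{-k}\sum_\sigma\Big(\prod_j\sigma_j\Big)V_\sigma^{[k]}.\tag{6}$$

*Counting.* In a connected graph with $k\ge2$ we have $e_j\le2\deg j$. So it remains to show that $\prod_j\deg j\le8^k\tau(\mathbf a)$. The product counts the maps sending each vertex to a neighbor. Each component of such a map has exactly one cycle. Call the smallest vertex on that cycle the root, and delete its outgoing arc. This leaves a spanning forest directed toward the roots, which we extend to a spanning tree.

The map is determined by the tree, the subset of its edges that forms the forest, and the root and its image in each component. There are at most $2^k$ subsets, and at most $l^2\le4^l$ choices in a component of size $l$. This proves the bound.

*Computation.* We use (6). Positions outside the $k$ scopes contribute only constants. On the remaining positions, at most $dk$ of them, run (1) over all histories, using power series truncated at degree $k$. The constant terms do not depend on the history and can be dropped, and the other coefficients are rationals of polynomial length. This takes $q^{dk}\,\mathrm{poly}(k)$ operations for each $\sigma$. $\square$

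### B.3 The estimator

The coefficient $V^{[1]}$ is computed directly. For $k\ge2$, draw a uniformly random labeled tree on $\{1,\dots,k\}$ and root it at $1$. Give the root the term $a$ with probability $w_a/(n\Lambda)$. Give each child a term $a$ whose scope meets that of its parent's term, with probability $w_a/(d\Lambda)$. At each draw these probabilities sum to at most one. With the remaining probability, stop and output zero.

There are $k^{k-2}$ labeled trees, so a tuple $\mathbf a$ is produced with probability
$$p(\mathbf a)=\frac{\tau(\mathbf a)\prod_jw_{a_j}}{k^{k-2}\,n\Lambda\,(d\Lambda)^{k-1}} .$$
This can be computed by the matrix-tree theorem. Output $\partial_{\mathbf a}V/(k!\,p(\mathbf a))$.

By Lemma 4, the output has mean $V^{[k]}$ and absolute value at most $n^2(16ed\Lambda/\delta_0)^k$. Since $k\le k_0=O(\log(n/\varepsilon))$, Hoeffding's inequality shows that polynomially many repetitions suffice.

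### B.4 The three tasks

Substituting a fixed history $x^i$ into the terms gives an explicit constant plus a system on the later positions. No weight, and no entry of $B,L,v,C$, increases. So the algorithm above also evaluates $V_i(x^i)$.

To sample, estimate $V_i(x^{i-1},\xi)$ for every action $\xi$ within $\varepsilon'$, with total failure probability at most $\varepsilon'$. Then draw $\xi$ with probability proportional to the exponential of its estimate. The resulting law $\pi_i'$ is within $O(\varepsilon')$ of $\pi_i$ in total variation. Taking $\varepsilon'$ to be a small multiple of $\varepsilon/n$ lets us simulate whole interactions and estimate moments by averaging.

Finally, $b_i\le v_i\le\Lambda^2$ gives
$$\pi_i\ge e^{-2\Lambda^2}/q.\tag{7}$$
Bounding relative entropy by the $\chi^2$ divergence, we get $\mathrm{KL}(\pi'_i\|\pi_i)=O(\varepsilon'^2)$ at every history. By (2) and the chain rule, $\pi'$ is $\varepsilon$-optimal. $\square$

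## C Proof of Theorem 3

Let $\lambda^*\in\mathcal B$ minimize $\Phi$. By the first-order conditions, $P_{\lambda^*}$ is feasible and satisfies complementary slackness, so its causal entropy is $\Phi(\lambda^*)$. By (2), every feasible model has entropy at most $\Phi(\lambda^*)$, with equality only if it induces the joint law $P_{\lambda^*}Q$. Hence $\hat PQ=P_{\lambda^*}Q$. Applying (2) again, for any admissible $\lambda$,
$$\mathrm{KL}(\hat PQ\,\|\,P_\lambda Q)=\Phi(\lambda)-\Phi(\lambda^*)-\lambda\cdot\big(E_{\hat PQ}\mathbf f-\mathbf c\big)\le\Phi(\lambda)-\Phi(\lambda^*).$$

Let $\Delta$ be the diameter of $\mathcal B$, and let $F$ be the number of features. The gradient of $\Phi$ has norm at most $2\sqrt F$. By Theorem 2, it can be estimated anywhere in $\mathcal B$ with Euclidean error at most $\min\{1,\varepsilon/(2\Delta)\}$. After $l$ steps of projected gradient descent with these estimates, the average iterate has suboptimality at most $O(\Delta\sqrt{F/l})+\varepsilon/2$. Polynomially many steps therefore suffice. $\square$

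## D Proof of Theorem 4

### D.1 A quadratic game

We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$ with public coins [18, 19]. An instance of any PSPACE language can be converted in polynomial time into a Boolean circuit whose input bits are set in order. Each bit is either *chosen* by a player who sees the earlier bits, or *random*, meaning a fair coin. The maximum acceptance probability is at least $2/3$ for yes-instances and at most $1/3$ for no-instances.

Write the circuit with AND gates and negations, and append one chosen bit for each AND gate. For $a,b,c\in\{0,1\}$, the penalty $ab-2ac-2bc+3c$ is zero if $c=ab$ and at least one otherwise. Pay the player the claimed output minus all gate penalties. Reporting the true gate values is then optimal.

In $\pm1$ variables this is a game on $k$ bits $s_1,\dots,s_k$, with a multilinear payoff $p(s)$ of degree at most two. Its value $W$ is at least $2/3$ or at most $1/3$. Let $\|p\|$ be one plus the sum of the absolute coefficients of $p$. Both $k$ and $\|p\|$ are polynomially bounded.

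### D.2 The interaction

Fix a rational $J$ with $1<J<\min\{\alpha_0,2\}$. Implied constants depend only on $J$. Let $\mathsf H(x)$ be the entropy of a $\pm1$ variable with mean $x$, and put $g(x)=\mathsf H(x)+Jx^2/2$.

The derivative $g'(x)=Jx-\operatorname{artanh}x$ is strictly concave on $(0,1)$. Since $J>1$, it has a unique zero $\mu\in(0,1)$, and $g''(\mu)<0$. Therefore, for some $c_0>0$,
$$g(x)\le g(\mu)-c_0(|x|-\mu)^2\qquad(|x|\le1).\tag{8}$$

Let $\theta$ be an odd integer of size a large constant times $k^2\|p\|^2$, and let $N=\theta^4$. Actions are $\pm1$, the human is free, and the machine is uniform. Each bit $i$ gets a block of $2N$ consecutive rounds. Let $S_i$ be the sum of the machine's actions in the first $N$ rounds of the block. Let $X_i$ be the mean of the human's actions in the last $N$ rounds. Define
$$R=\frac{JN}{2}\sum_{i=1}^kX_i^2+\sum_{i\text{ random}}S_iX_i+\theta\,p(X/\mu).$$
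The first sum makes each $X_i$ act as a bit. The second makes a random bit follow the machine's noise.

Up to an explicit additive constant, $R$ is a sum of terms on at most two positions. The three parts have loads at most $J$, $1$ and $O(\theta\|p\|/N)=O(N^{-1/2})$. The second part contains no pair of human actions, and $L=I$. So the load is at most $4$, and $\alpha\le J+O(N^{-1/2})<\alpha_0$. We replace $1/\mu$ by a rational close enough to change $R$ by at most one. This changes $V$ by at most one, which is absorbed below.

Put $A_N=\mu\sum_{i\text{ random}}E|S_i|$.

**Lemma 5.** $\ V=kN\big(\log2+g(\mu)\big)+A_N+\theta W+O\big(k\log N+k\|p\|^2\big).$

**Proof:** *From soft maxima to maxima.* In the first half of block $i$, recursion (1) adds $N\log2$ and averages over $S_i$. In the second half the machine's actions are irrelevant, so the $N$ human steps merge into one log-sum over the $N+1$ values of $X_i$. The number of sequences with mean $x$ lies between $e^{N\mathsf H(x)}/(N+1)$ and $e^{N\mathsf H(x)}$. All steps of (1) are nonexpansive in the maximum norm.

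Hence $V-kN\log2$ is within $k\log(N+1)$ of the value of the following game. For $i=1,\dots,k$, the player sees $S_i$ and then selects $X_i$ from its grid of possible values. The payoff is
$$N\sum_ig(X_i)+\sum_{i\text{ random}}S_iX_i+\theta\,p(X/\mu).\tag{9}$$

*From means to bits.* Write $X_i=\mu s_i+e_i$, where $s_i$ is the sign of $X_i$, and put
$$\Psi=\mu\sum_{i\text{ random}}S_is_i+\theta p(s).$$
The partial derivatives of $\theta p(X/\mu)$ on $[-1,1]^k$ are $O(\theta\|p\|)=O(\sqrt N)$. By (8), the payoff (9) exceeds $kNg(\mu)+\Psi$ by at most
$$\sum_i\Big(-c_0Ne_i^2+O\big((\sqrt N+|S_i|)\,|e_i|\big)\Big)\le\sum_iO(1+S_i^2/N),$$
which has expectation $O(k)$. Conversely, selecting the grid point nearest to $\mu s_i$ gives $|e_i|\le1/N$ and a payoff of at least $kNg(\mu)+\Psi-O(k)$. It remains to maximize $E\Psi$ over strategies for the signs.

*The random bits follow the noise.* Since $N$ is odd, $\operatorname{sign}S_i$ is a fair coin independent of everything before block $i$. Setting $s_i=\operatorname{sign}S_i$ for random $i$, and playing the chosen bits optimally, gives $E\Psi=A_N+\theta W$.

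For an arbitrary strategy, obtain $s'$ from $s$ by resetting each random bit to $\operatorname{sign}S_i$. Then $s'$ is a play of the quadratic game under a randomized strategy, so $Ep(s')\le W$. Each disagreement between $s$ and $s'$ loses $2\mu|S_i|$ and gains at most $2\theta\|p\|$. Hence
$$E\Psi\le A_N+\theta W+2\sum_{i\text{ random}}E\big(\theta\|p\|-\mu|S_i|\big)^+ .$$
Every value of $S_i$ has probability $O(N^{-1/2})$. So each expectation in the last sum is $O(\theta^2\|p\|^2/\sqrt N)=O(\|p\|^2)$. $\square$

By the choice of $\theta$, every error of size $O(k\log N+k\|p\|^2)$ used here is at most $\theta/100$.

### D.3 The four statements

*(a)* Apart from $\theta W$, the main terms in Lemma 5 can be computed within one in polynomial time. So approximating $V$ within one decides the instance.

Concatenating $M$ independent copies multiplies both the value and the horizon by $M$, and preserves the class. For $M=(2kN)^{\lceil1/\nu\rceil}$, the new horizon satisfies $T^{1-\nu}\le M$. An error of $T^{1-\nu}$ is then at most one per copy. Each round contains at most one relevant action, so the roles of the parties can be exchanged.

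*(b)* For evaluation this follows from (a).

A sampler allows us to simulate interactions and, by repetition, to estimate the probabilities $\pi_i$. These are bounded below by (7), which holds for every $\alpha$. We can therefore estimate $V=E_{\pi K}[R-\sum_{i\in D}\log\pi_i]$ within one.

For moments, let $\pi^\beta$ be the optimal policy for the score $\beta R$. Then $V(1)-V(0)=\int_0^1E_{\pi^\beta K}R\,d\beta$. The integrand is monotone and bounded by $O(n)$, so a Riemann sum with polynomially many points suffices.

*(c)* Use the single constraint $ER\ge c$, where $c$ is a rational within one of $kNJ\mu^2/2+A_N+\theta/2$. The human who always plays $+1$ satisfies it strictly. Put $H_0=kN(\log2+\mathsf H(\mu))$.

If $W\le1/3$, then by (2) and Lemma 5 every feasible model has entropy at most $V-c\le H_0-\theta/7$.

If $W\ge2/3$, consider the following human. She is uniform in the first half of each block. She sets $s_i=\operatorname{sign}S_i$ for random bits and plays the chosen bits optimally. In the second half of block $i$ she plays a uniformly random sequence whose mean is the grid point nearest to $\mu s_i$. Her expected score is at least $kNJ\mu^2/2+A_N+\theta W-O(k)\ge c$. Her causal entropy is at least $H_0-O(k\log N)\ge H_0-\theta/100$. So the optimal entropy separates the two cases.

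We next check the multiplier. The first step of Lemma 5 gives, uniformly for $\lambda\in[0,2]$,
$$\frac{\Phi(\lambda)}{kN}=\log2+\max_{|x|\le1}\Big[\mathsf H(x)+\frac{\lambda J}{2}(x^2-\mu^2)\Big]+O(N^{-1/2}).$$
The maximum is at least $\mathsf H(\mu)$. Equality holds exactly when $\lambda=1$, since it requires $x=\mu$ to be a critical point. By convexity, all minimizers of $\Phi$ are arbitrarily close to $1$ once $N$ exceeds a suitable constant. The system with score $\lambda^*R$ then lies in $\mathcal C(2,2,5,\alpha_0)$.

Concatenating $M$ copies and replacing $c$ by $Mc$ multiplies $\Phi$ by $M$. It therefore multiplies the optimal entropy $\min\Phi$ by $M$, and the argument of (a) gives the error $T^{1-\nu}$.

*(d)* Take the instance of (a) in which the machine is free and the human supplies the noise. Call the rounds in the second half of each block *active*. The last position of every term of $R$ is the machine's action in an active round. Let $R_t$ be the sum of the terms ending in active round $t$, so that $|R_t|\le4$.

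Keep the human uniform in the other rounds, and set
$$P(h_t\mid h^{t-1},m^t)=\tfrac12\big(1+h_tR_t/4\big)\quad(t\text{ active}),\qquad r=\sum_{t\text{ active}}h_t,\qquad\gamma=4 .$$
The responses in active rounds enter no later kernel, and $4h_t-R_t$ has conditional mean zero. By induction on (1), each new $V_i$ equals the old one plus the sum of $4h_t-R_t$ over the completed active rounds. So the value is unchanged, apart from the explicit constant in $R$.

The new terms have at most three positions, the load is at most $5$, and the row and column sums of $L$ are at most $3$. Each active response has $v_i=4$, so $C$ is the same as before. Moreover, $C$ is supported on positions whose rows in $L$ are rows of the identity. Hence $L^{\mathsf T}CL=C$, and $\alpha$ is unchanged. $\square$

## E Proof of Theorem 5

Treat $(\varphi_a^{(1)},\dots,\varphi_a^{(\ell)})$ as a single term with scope $S_a$ and weight $w_a$. We first prove an analogue of Lemma 3 that is uniform in $\ell$.

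**Lemma 6.** *Let $\delta_1=2^{-d-4}$. If a list of such terms has joint load at most one and is multiplied by $z$, then the value of every step satisfies $\sum_{k\ge1}|V^{[k]}|\delta_1^k\le n$.*

**Proof:** At $z=0$ all scores vanish and all kernels are uniform, so $v=0$. Evaluate all majorants at $y=(1,\dots,1)$ and $z=\delta_1$. We show by induction on the steps that the kernels in use satisfy
$$\langle K_t\rangle\le1\quad\text{for all }t,\qquad\sum_t\partial_j\langle K_t\rangle\le\tfrac12\quad\text{for all }j.\tag{10}$$
This holds for uniform kernels. Assume it for the current step, so that all positions outside $D$ are covered. We have $\partial_j^\circ\langle R\rangle\le2^{d-1}\delta_1=1/32$. Direct summation gives $\psi'(1/16)<1/8$ and $\psi''(1/16)<3$.

Suppose $u_t\le1/16$ for all $t>j$. Then all these positions are covered, and (3) gives
$$u_j+\frac78\sum_{t\in D}\partial_jU_t\le\frac1{32}+\frac1{16}\cdot\frac12=\frac1{16}.$$
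By backward induction this holds for every $j$. Lemma 1 now gives
$$\langle\pi_t\rangle\le\frac18,\qquad\sum_{t\in D}\partial_j\langle\pi_t\rangle\le3\sum_{t\in D}\partial_jU_t\le\frac3{14}.$$
So (10) holds at the next step. Since all positions are covered, (4) bounds the sum in the lemma by $\langle R\rangle\le2^d\delta_1n\le n$. $\square$

Now let the joint load be at most $\delta_1/2$. Let $V(\beta)$ be the value of step $\ell$ when all scores are multiplied by $\beta$. Lemma 6 gives $|V^{[k]}|\le n2^{-k}$. As $V$ is real analytic on $\mathbb R$, its first $O(\log(n/\varepsilon))$ Taylor coefficients give $V(1)$ within $\varepsilon/2$.

The estimator of Appendices B.2 and B.3 used three properties, and each holds here.

1. Lists of load at most one obey a coefficient bound. This is Lemma 6, with $\delta_1$ in place of $\delta_0$.
2. The value is additive over groups of terms with disjoint scopes. Suppose each kernel depends only on the actions and multipliers of its own group. Then every $V_i$ is additive, so each $\pi_i$ depends only on its own group. The claim follows by induction on the steps.
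3. For $k$ terms, the truncated series can be computed on at most $dk$ positions. Running all $\ell$ steps takes $\ell\,q^{dk}\,\mathrm{poly}(k)$ operations.

Hence $V(1)$ can be estimated in polynomial time, with an exponent independent of $\ell$.

After a fixed history, the policy of each step depends only on its score and on the preceding step's kernels after that history. Substituting the history into all $\ell$ scores therefore gives an instance of the same kind, which solves the evaluation task. Sampling follows as in Appendix B.4. Moments are obtained by simulating steps $\ell-1$ and $\ell$ against each other. The argument of Appendix C needs only these moment estimates, so it applies to each estimation step. $\square$
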